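# Worst-Class Decoding Costs Capacity: Multiple-Access Converses via Confusion Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoder of a multiple-access code is a classifier with one class for each tuple of messages. The achievable rates are known for the average error, but not for the worst-class (maximal) error with deterministic encoders. We decide whether this criterion costs rate on the two standard channels. On the Gaussian multiple-access channel, with any number of users, any powers and any worst-class error level below one, exactly one rate vector attains the sum capacity, namely that of time division. In particular, no successive-cancellation corner of the Cover–Wyner region is achievable. On the binary adder channel, every uniquely decodable pair of codes has sum rate at most $3/2-2\cdot10^{-7}$ bits, so the classical bound $3/2$ is not tight. Both results come from the spectrum of the confusions made by a Gibbs classifier on a noisy codeword. Together with the entropic Santaló inequality, this spectrum yields a reweighting of the classes that no decoder can handle.

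## 1 Introduction

A classifier can be accurate on average and still fail on some classes. For a single sender this does not affect capacity, because the worse half of the messages can be discarded. With several senders, the classes form a product of message sets, and a sparse set of bad tuples need not be removable by deleting messages. The capacity region of a multiple-access channel (MAC) is known for the average error (Ahlswede, 1971; Liao, 1972). Dueck (1978) built a channel whose maximal-error region is smaller, and no general description of that region is known.

Two basic cases have, to our knowledge, remained undecided. The first is whether the two criteria give the same region for the Gaussian MAC. The second is whether they give the same sum capacity for the binary adder channel, where small maximal error means unique decodability. For that channel the bound of $3/2$ bits goes back to Lindström (1969). Later converses exclude rate pairs near the corners $(1,\frac12)$ and $(\frac12,1)$, but do not lower the bound on the sum (Urbanke & Li, 1998; Ordentlich & Shayevitz, 2016; Austrin et al., 2018).

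Jin et al. (2025) study the gap between average and worst-class error for neural networks. They write the worst-class error as the $\ell_1$ norm of the confusion matrix. Instead of choosing class weights explicitly, they pass to a Gibbs classifier through a Gaussian perturbation, pay a relative-entropy cost, and work with a spectral functional of the confusion matrix.

We use the same $\ell_1$ formulation in the converse direction. A small $\ell_1$ norm means that the code works under every weighting of the classes, including weightings that make the senders dependent. A harmful weighting is hard to write down for arbitrary codebooks, so we obtain one from the confusion spectra of two Gibbs classifiers. It costs $O(t)$ entropy per symbol and lowers the output entropy by order $\sqrt t$. Our contributions are the following.

- For the Gaussian MAC, we determine exactly which rate vectors attain the sum capacity under the worst-class criterion. The worst-class region is always strictly smaller than the average-error region (Sec. 3).
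- We prove that the zero-error sum capacity of the binary adder channel is strictly below $3/2$ bits, with an explicit gap. We also prove a strict loss for a class of noisy binary-input channels (Sec. 4).

## 2 Preliminaries

**Basic setting.** Entropies and rates are in nats unless bits are specified. We write $H$ for entropy, $h$ for differential entropy, and $\bar X=X-\mathbb EX$.

Sender $k\in\{1,\dots,K\}$ has a fixed codebook $x_k(1),\dots,x_k(M_k)\in\mathbb R^n$. A *class* is a tuple $j=(j_1,\dots,j_K)$ of messages. The decoder partitions the channel outputs into sets $\mathcal D_j$. Its confusion matrix has entries $\mathcal C_{ij}=\mathbb P(\text{output}\in\mathcal D_i\mid j)$ for $i\ne j$, and zero diagonal. The worst-class error is
$$\|\mathcal C\|_1=\max_j\sum_i\mathcal C_{ij}.$$
Equivalently, it is the largest error probability over all distributions $\pi$ on the classes.

**Gaussian setting.** The output is $\sum_kx_k(j_k)+N$ with $N\sim\mathcal N(0,I_n)$. The codewords satisfy $|x_k(j_k)|^2\le nP_k$, where $P_k>0$. Put
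$$P=\sum_kP_k,\qquad C_{\rm sum}=\tfrac12\ln(1+P).$$
The average-error region is given by $\sum_{k\in S}R_k\le\frac12\ln(1+\sum_{k\in S}P_k)$ for all sets $S$ of senders (Wyner, 1974; Cover, 1975). Its face $\sum_kR_k=C_{\rm sum}$ has dimension $K-1$.

**Gibbs classifier.** Consider one codebook $x(1),\dots,x(M)$, with repetitions allowed. Let $J$ be uniform and $X=x(J)$. For $t>0$, let
$$Z=\sqrt t\,X+G,\qquad G\sim\mathcal N(0,I_n)\text{ independent of }J.$$
The Gibbs classifier draws its guess from the posterior $p_z(j)=\mathbb P(J=j\mid Z=z)$. Given $Z=z$, the message is $j$ and the guess is $i$ with probability $p_z(i)p_z(j)$. We compress this confusion matrix to the signal space:
$$\Gamma(z)=\frac12\sum_{i\ne j}p_z(i)p_z(j)\,\big(x(i)-x(j)\big)\big(x(i)-x(j)\big)^{\top}=\operatorname{Cov}(X\mid Z=z).$$
The eigenvalues of $\Gamma(Z)$ form the *confusion spectrum*. With $U(z)=\mathbb E[\bar X\mid Z=z]$ and $\eta>0$, define
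$$D=\exp\Big(\frac1n\,\mathbb E\ln\det\big(\Gamma(Z)+\eta I\big)\Big),\qquad \sigma^2=\frac{\mathbb E|U(Z)|^2}{nt}.\tag{1}$$
A subscript $k$ marks these objects for sender $k$. If $\operatorname{tr}\operatorname{Cov}(X_k)\le nP_k$, the Gaussian maximum-entropy bound gives
$$I(J_k;Z_k)\le\frac n2\ln(1+t_kP_k)\le\frac{nt_kP_k}2.\tag{2}$$

We use the following entropic form of the Blaschke–Santaló inequality.

**Theorem 2.1 (Fathi, 2018).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. If $\mu,\nu$ are probability measures with finite second moments and $\mu$ has mean zero, then*
$$W_2(\mu,\nu)^2\le2D_{\rm KL}(\mu\|\gamma)+2D_{\rm KL}(\nu\|\gamma).$$
*Here $W_2(\mu,\nu)^2$ is the minimum of $\mathbb E|V-V'|^2$ over couplings of $V\sim\mu$ and $V'\sim\nu$.*

**Problem definition.** For $0<\varepsilon<1$, let $\mathcal R_\varepsilon$ be the set of limits of $(\frac1n\ln M_k)_{k\le K}$ along sequences of codes with $n\to\infty$ and $\|\mathcal C\|_1\le\varepsilon$. This set is closed. We ask which of its points, if any, attain the average-error sum capacity.

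## 3 Worst-class error and the confusion spectrum

The converse has two steps. First, a bound on $\|\mathcal C\|_1$ gives an entropy inequality for every weighting of the classes. Second, if the confusion spectra of two senders together occupy more than $n$ dimensions, some weighting violates that inequality at the sum capacity. Senders who attain the sum capacity must therefore divide the dimensions between them.

**Remark 1 (Relation to earlier arguments).** Jin et al. (2025) perturb network weights and use the top singular value of the confusion matrix. We perturb codewords and need the regularized determinant in (1). Our argument resembles theirs in outline but invokes none of their bounds. Testing a multiple-access code on atypical message pairs goes back to Dueck (1978). The new ingredient is Lem. 3.4, which supplies such pairs without assuming that either codebook nearly fills its input space.

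**Proposition 3.1.** *For the Gaussian MAC with any $K\ge2$, any $P_1,\dots,P_K>0$ and any $0<\varepsilon<1$,*
$$\Big\{R\in\mathcal R_\varepsilon:\ \sum_kR_k=C_{\rm sum}\Big\}=\Big\{\Big(\frac{P_1}{P}C_{\rm sum},\dots,\frac{P_K}{P}C_{\rm sum}\Big)\Big\}.$$

*Proof.* See Sec. 3.1 and App. D. □

**Remark 2.** Since $\mathcal R_\varepsilon$ is closed, every other point of the face has a neighbourhood of unachievable rates. This includes all $K!$ successive-cancellation corners. Along any sequence of codes whose rates approach such a point, the worst-class error tends to one. The converse needs only a bound on the average power of each codebook.

### 3.1 Sketch of proof

We first turn the worst-class guarantee into an inequality for all weightings, using a change of measure as in Wolfowitz's (1957) strong converse.

**Lemma 3.2.** *Suppose a Gaussian MAC code has $\|\mathcal C\|_1\le\varepsilon<1$. For a distribution $\pi$ on the classes, let $\Sigma_\pi$ be the covariance of $\sum_kx_k(J_k)$ under $\pi$. Then*
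$$H(\pi)\le\frac12\ln\det(I+\Sigma_\pi)+r_n,\qquad r_n=\sqrt{\frac n{1-\varepsilon}}+\ln\frac2{1-\varepsilon}.$$

*Proof.* See App. B. □

Negative correlation between the senders lowers the received power, and with it the bound on $H(\pi)$. Thm. 2.1 can produce such correlation, but it is vacuous for discrete codewords. We therefore apply it to a regularized mean prediction of the Gibbs classifier, whose entropy is controlled by the confusion spectrum.

**Lemma 3.3.** *The map $T(z)=t^{-1/2}U(z)+\eta(z-\mathbb EZ)$ is a diffeomorphism of $\mathbb R^n$. The vector $T(Z)$ has mean zero, finite second moment and finite entropy, and*
$$h(T(Z))\ge\frac n2\ln(2\pi e)+n\ln D.$$

*Proof.* See App. C. □

We couple these vectors for two senders and then draw each message from its Gibbs classifier. This gives the class weights.

**Lemma 3.4.** *Consider two codebooks with $\operatorname{tr}\operatorname{Cov}(X_k)\le nP_k$. For $t_1,t_2,\eta>0$, put $\zeta_k=\sqrt{1+t_kP_k}$ and*
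$$g=D_1D_2-\eta\,(\sigma_1\zeta_2+\sigma_2\zeta_1+\eta\zeta_1\zeta_2).\tag{3}$$
*There is a distribution $\pi$ on message pairs, with uniform marginals, such that*
$$H(\pi)\ge\ln(M_1M_2)-\frac{nt_1P_1}2,\qquad \mathbb E_\pi\langle\bar X_1,\bar X_2\rangle\le-n\,g\sqrt{t_1t_2}.\tag{4}$$

*Proof.* See App. C. □

Suppose a fraction $\beta_k$ of the confusion spectrum of sender $k$ stays away from zero. Then $D_1D_2$ is at least a constant times $\eta^{2-\beta_1-\beta_2}$. At the sum capacity the $\sigma_k$ are bounded, so the subtracted term in (3) is $O(\eta)$. Thus $g>0$ for small $\eta$ whenever $\beta_1+\beta_2>1$.

Lem. 3.2 forces $\beta_1+\beta_2>1$ at every point of the face except the time-division point. Now fix $t_2$ and take $t_1$ small. In (4) the entropy loss has order $t_1$ and the power loss has order $\sqrt{t_1}$, which contradicts Lem. 3.2.

## 4 Results for binary inputs

### 4.1 The adder channel

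The adder channel outputs the integer sum of two binary inputs. A pair of codebooks $A,B$ admits a decoder with $\|\mathcal C\|_1<1$ exactly when all the sums are distinct.

**Proposition 4.1.** *For every $n$, if $A,B\subseteq\{0,1\}^n$ satisfy $|A+B|=|A||B|$, with addition in $\mathbb Z^n$, then*
$$|A||B|\le2^{(3/2-2\cdot10^{-7})n}.$$

*Proof.* See App. E. □

Here no point of the face survives. A binary codebook with $\rho$ bits per symbol occupies at least $\rho n$ dimensions, in the following sense, and two codebooks with $3/2$ bits in total must overlap.

**Lemma 4.2.** *If $X\in\{\pm1\}^n$ and $0<\eta\le1$, then*
$$\frac1n\ln\det\big(\operatorname{Cov}(X)+\eta I\big)\ge\Big(1-\frac{H(X)}{n\ln2}\Big)\ln\frac\eta e.$$

*Proof.* See App. E. □

### 4.2 Noisy channels

Let $W$ be a two-sender memoryless channel with inputs in $\{\pm1\}$ and a finite output alphabet. Write $\mathcal I(a,b)$ for the mutual information between the input pair and the output when the inputs are independent with means $a$ and $b$. The average-error sum capacity is $C_{\rm sum}=\max\mathcal I$.

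**Proposition 4.3.** *Assume that:*

1. *$C_{\rm sum}>\ln2$;*
2. *for some $c>0$ and $a_*,b_*$, we have $\mathcal I(a,b)\le C_{\rm sum}-c\,[(a-a_*)^2+(b-b_*)^2]$ on $[-1,1]^2$;*
3. *some dependent input pair has mutual information greater than $C_{\rm sum}$.*

*Then the supremum of the sum rates achievable with $\|\mathcal C\|_1\to0$ is strictly less than $C_{\rm sum}$.*

*Proof.* See App. F. □

Condition 2 asks for a unique, nondegenerate optimal input pair. Condition 3 says that cooperation between the senders would help. It cannot be dropped: the binary switching channel satisfies conditions 1 and 2, and reaches its sum capacity $\ln3$ with zero error (Vanroose, 1988).

## 5 Conclusion

Under the worst-class criterion, the sum-capacity face of the Gaussian MAC shrinks to the time-division point, and that of the binary adder channel is lost entirely. In both cases the confusion spectra of Gibbs classifiers produce the class weights on which a code must fail. We have not determined the full worst-class region of either channel. The constant in Prop. 4.1 is not optimized, and the bound remains far from the best constructions we know, which reach about $1.318$ bits.

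## A Related work

**Maximal error.** With private randomness at the encoders, the maximal-error and average-error regions of a discrete MAC coincide (see Cai, 2014). All our statements concern deterministic encoders.

**The adder channel.** When one rate tends to one bit, the other is at most about $0.492$ (Urbanke & Li, 1998), $0.480$ (Ordentlich & Shayevitz, 2016) and $0.423$ (Austrin et al., 2018). The last of these is closest to our argument. It combines isoperimetry with van Tilborg's (1978) bound on the number of pairs at a given distance, and it needs one codebook to be nearly the whole cube. Mattas & Östergård (2005) construct codes with sum rate about $1.318$. Ahlswede et al. (1984) prove $|A||B|\le2^n$ when all cross distances are equal, and the same one-bit threshold appears in Sec. 4.

**Tools.** Noorzad et al. (2018) use the square-root benefit of weak input dependence to increase rates through cooperation. Our converse uses the same effect with the opposite sign. Bai et al. (2023) apply information-constrained transport to the relay channel. Thm. 2.1 is equivalent to a functional Santaló inequality of Lehec (2009). The identity between the Jacobian of the posterior mean and the posterior covariance is due to Hatsell & Nolte (1971). Related changes of variables appear in Klartag (2006) and Atalik et al. (2022). Zhu et al. (2026) apply spectral regularization of confusion matrices to long-tailed recognition.

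## B Proof of Lem. 3.2

Let $s_j=\sum_kx_k(j_k)$, let $m$ be its mean under $\pi$, and put $\bar s_j=s_j-m$. Write
$$\Sigma=\Sigma_\pi,\qquad L=(I+\Sigma)^{-1},\qquad Q=\mathcal N(m,I+\Sigma).$$
At the output $s_j+N$, the log-likelihood ratio of $\mathcal N(s_j,I)$ to $Q$ is
$$\ell_j=\tfrac12\ln\det(I+\Sigma)+\tfrac12\bar s_j^\top L\bar s_j+\bar s_j^\top LN-\tfrac12N^\top(I-L)N.$$
Its mean and variance are
$$d_j=\tfrac12\ln\det(I+\Sigma)+\tfrac12\bar s_j^\top L\bar s_j-\tfrac12\operatorname{tr}(I-L),\qquad v_j=|L\bar s_j|^2+\tfrac12\operatorname{tr}\big[(I-L)^2\big].$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma$. Since $L\Sigma=I-L$,
$$\mathbb E_\pi d_J=\tfrac12\ln\det(I+\Sigma),\qquad \mathbb E_\pi v_J=\sum_{l}\frac{\lambda_l+\lambda_l^2/2}{(1+\lambda_l)^2}\le\frac n2.$$

Put $\tau_j=d_j+\sqrt{2v_j/(1-\varepsilon)}$. Chebyshev's inequality gives $\mathbb P(\ell_j>\tau_j)\le(1-\varepsilon)/2$. Every class is decoded correctly with probability at least $1-\varepsilon$, so
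$$Q(\mathcal D_j)\ge e^{-\tau_j}\,\mathbb P(s_j+N\in\mathcal D_j,\ \ell_j\le\tau_j)\ge\frac{1-\varepsilon}2\,e^{-\tau_j}.$$
The numbers $Q(\mathcal D_j)$ sum to one. By Gibbs' inequality and then Jensen's inequality,
$$H(\pi)\le-\sum_j\pi_j\ln Q(\mathcal D_j)\le\mathbb E_\pi\tau_J+\ln\frac2{1-\varepsilon}\le\frac12\ln\det(I+\Sigma)+r_n.\qquad\square$$

## C Proofs of Lem. 3.3 and Lem. 3.4

**Proof of Lem. 3.3.** Let
$$\psi(z)=\ln\sum_j\exp\Big(\sqrt t\,\langle z,x(j)\rangle-\frac t2|x(j)|^2\Big).$$
Then $\nabla\psi(z)=\sqrt t\,\mathbb E[X\mid Z=z]$ and $\nabla^2\psi(z)=t\,\Gamma(z)$. Up to an additive constant, $T$ is the gradient of $\psi(z)/t+\eta|z|^2/2$. This function is smooth and strongly convex, so $T$ is a diffeomorphism with Jacobian $\Gamma(z)+\eta I$.

Both $U$ and $\Gamma$ are bounded, and $\mathbb EU(Z)=0$. Hence $T(Z)$ has mean zero and finite second moment. Changing variables gives
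$$h(T(Z))=h(Z)+\mathbb E\ln\det(\Gamma(Z)+\eta I)=h(Z)+n\ln D.$$
Finally, $h(Z)$ is finite and at least $h(G)=\frac n2\ln(2\pi e)$. □

**Proof of Lem. 3.4.** Write $T_k=T_k(Z_k)$. Choose a coupling that is optimal for the $W_2$ distance between $T_1$ and $-T_2$, and put $\kappa=-\mathbb E\langle T_1,T_2\rangle$. For every $a>0$, the same coupling is optimal for $aT_1$ and $-T_2$.

A vector $V$ with a density satisfies
$$D_{\rm KL}(V\|\gamma)=-h(V)+\tfrac12\mathbb E|V|^2+\tfrac n2\ln(2\pi).$$
Apply Thm. 2.1 to $aT_1$ and $-T_2$. The second moments cancel, and Lem. 3.3 gives
$$a\kappa\ge h(T_1)+h(T_2)+n\ln a-n\ln(2\pi)\ge n+n\ln(aD_1D_2).$$
Taking $a=1/(D_1D_2)$ yields
$$\mathbb E\langle T_1,T_2\rangle\le-nD_1D_2.\tag{5}$$

The maps $T_k$ are invertible, so we have also coupled $Z_1$ and $Z_2$. Substitute $T_k=t_k^{-1/2}U_k+\eta\bar Z_k$ in (5). We have $\mathbb E|U_k|^2=nt_k\sigma_k^2$ and $\mathbb E|\bar Z_k|^2\le n\zeta_k^2$. Applying Cauchy–Schwarz to the three terms that contain $\eta$ gives
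$$\frac{\mathbb E\langle U_1,U_2\rangle}{\sqrt{t_1t_2}}\le-nD_1D_2+n\eta\,(\sigma_1\zeta_2+\sigma_2\zeta_1+\eta\zeta_1\zeta_2)=-ng.$$

Given $(Z_1,Z_2)$, draw $J_1$ and $J_2$ independently, with $J_k$ drawn from the posterior of sender $k$ at $Z_k$. Let $\pi$ be the law of $(J_1,J_2)$. Each pair $(J_k,Z_k)$ has its original law, so $\pi$ has uniform marginals. Conditional independence gives
$$\mathbb E_\pi\langle\bar X_1,\bar X_2\rangle=\mathbb E\langle U_1,U_2\rangle.$$
Moreover, $J_1-Z_1-J_2$ is a Markov chain. By (2), $I(J_1;J_2)\le I(J_1;Z_1)\le nt_1P_1/2$. Since $H(\pi)=\ln(M_1M_2)-I(J_1;J_2)$, both parts of (4) follow. □

## D Proof of Prop. 3.1

**Achievability.** Give sender $k$ its own $\lfloor nP_k/P\rfloor$ coordinates, used at power $P$. On them, take a single-user code with rate tending to $\frac12\ln(1+P)$ and maximal error at most $\varepsilon/K$. The power constraints hold, and the union bound gives $\|\mathcal C\|_1\le\varepsilon$.

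**Reduction to two senders.** Fix one sender and merge the others. The merged message is the tuple of their messages, and the merged codeword is the sum of their codewords. Under uniform messages the covariances add. It therefore suffices to treat $K=2$ under the sole constraint $\operatorname{tr}\operatorname{Cov}(X_k)\le nP_k$.

Take a sequence of such codes with $\|\mathcal C\|_1\le\varepsilon$ and limiting rates satisfying $R_1+R_2=C_{\rm sum}$. Suppose, for a contradiction, that $R_1/P_1\ne R_2/P_2$. Put
$$\Delta_n=C_{\rm sum}-\frac1n\ln(M_1M_2)+\frac{r_n}n,$$
so that $\Delta_n\to0$. By Lem. 3.2 and the concavity of the logarithm, every weighting $\pi$ satisfies
$$H(\pi)\le\frac n2\ln\Big(1+\frac{\operatorname{tr}\Sigma_\pi}n\Big)+r_n\le nC_{\rm sum}+\frac{\operatorname{tr}\Sigma_\pi-nP}{2(1+P)}+r_n.\tag{6}$$

**Step 1: the rates need more than $n$ dimensions.** Let $\phi(u)=\frac u2\ln(1+1/u)$, with $\phi(0)=0$. This function is continuous, strictly increasing and strictly concave.

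Take one message uniform and the other fixed. The first inequality in (6) gives $R_k\le P_k\phi(1/P_k)$. So there are $\alpha_k\in[0,1]$ with $R_k=P_k\phi(\alpha_k/P_k)$. By assumption $\alpha_1/P_1\ne\alpha_2/P_2$, and strict concavity gives
$$P\phi(1/P)=R_1+R_2<P\phi\big((\alpha_1+\alpha_2)/P\big).$$
Hence $\alpha_1+\alpha_2>1$, and both $\alpha_k$ are positive. Choose $0<\beta_k<\alpha_k$ with $\beta_1+\beta_2>1$. Then choose $\theta,t_0\in(0,1]$ such that
$$\frac\theta2+\frac{t_0P_k}2<R_k-P_k\phi(\beta_k/P_k),\qquad k=1,2.\tag{7}$$
Finally, choose $\eta\in(0,1]$ so small that
$$g_0:=\theta^2\eta^{2-\beta_1-\beta_2}-3(1+P)^2\eta>0.$$
Fix any $t_1,t_2\in(0,t_0]$. The constant $g_0$ does not depend on them.

**Step 2: a lower bound on $D_k$.** Apply Lem. 3.2 with $J_k$ drawn from its posterior at $z$ and the other message fixed. Then $\Sigma_\pi=\Gamma_k(z)$. Let $\Lambda$ be a uniformly chosen eigenvalue of $\Gamma_k(Z_k)$. Averaging over $z$ and using (2),
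$$\frac1n\ln M_k-\frac{t_kP_k}2\le\frac12\mathbb E\ln(1+\Lambda)+\frac{r_n}n.$$
Put $\beta=\mathbb P(\Lambda\ge\theta)$. Since $\mathbb E\Lambda\le P_k$, Jensen's inequality on the event $\{\Lambda\ge\theta\}$ gives
$$\frac12\mathbb E\ln(1+\Lambda)\le\frac\theta2+P_k\phi(\beta/P_k).$$
By (7), $\beta\ge\beta_k$ for all large $n$. Therefore
$$D_k=\exp\mathbb E\ln(\Lambda+\eta)\ge\theta^\beta\eta^{1-\beta}\ge\theta\,\eta^{1-\beta_k}.$$

**Step 3: an upper bound on $\sigma_k$.** Apply (6) with $J_k$ drawn from its posterior at $z$, and with the other message independent and uniform. By the law of total variance, the average of $\operatorname{tr}\Sigma_\pi$ over $z$ is at most $nP-nt_k\sigma_k^2$. By (2), the average of $H(\pi)$ is at least $\ln(M_1M_2)-nt_kP_k/2$. Thus
$$\sigma_k^2\le(1+P)\,(P_k+2\Delta_n/t_k).$$
So $\sigma_k\le1+P$ for all large $n$. Also $\zeta_k\le1+P$. Together with Step 2, this shows that $g\ge g_0$ in (3) for all large $n$.

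**Step 4: reweighting.** Take $\pi$ from Lem. 3.4. It satisfies $\operatorname{tr}\Sigma_\pi\le nP-2ng_0\sqrt{t_1t_2}$, so (4) and (6) give
$$g_0\sqrt{t_1t_2}\le(1+P)\Big(\Delta_n+\frac{t_1P_1}2\Big).$$
Set $t_2=t_0$ and let $n\to\infty$. We obtain $g_0\sqrt{t_1t_0}\le(1+P)P_1t_1/2$ for every $t_1\in(0,t_0]$. This is false for small $t_1$. Hence $R_1/P_1=R_2/P_2=C_{\rm sum}/P$. □

## E Proofs of Lem. 4.2 and Prop. 4.1

In this appendix and the next, $X[i]$ denotes coordinate $i$ of $X$.

**Proof of Lem. 4.2.** Put
$$v_i=\mathbb E\operatorname{Var}\big(X[i]\mid X[1],\dots,X[i-1]\big),\qquad u_i=\frac{H\big(X[i]\mid X[1],\dots,X[i-1]\big)}{\ln2}\in[0,1].$$
The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$. With Jensen's inequality this gives $u_i^2\le v_i$.

The matrix $\operatorname{Cov}(X)+\eta I$ is the covariance of $X+\sqrt\eta\,G$. Its determinant is the product over $i$ of the least mean squared error in predicting coordinate $i$ affinely from the earlier coordinates. Even an arbitrary predictor that sees the earlier coordinates of both $X$ and $G$ has error at least $v_i+\eta$. So the $i$-th factor is at least
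$$\eta+u_i^2\ge(1-u_i)\,\eta+u_i\cdot u_i\ge\eta^{1-u_i}u_i^{u_i}\ge(\eta/e)^{1-u_i}.$$
Here we used the weighted AM–GM inequality and $u\ln u\ge u-1$. Multiply over $i$ and use $\sum_iu_i=H(X)/\ln2$. □

Consider two codebooks in $\{\pm1\}^n$, each without repeated codewords. Apply the lemma to every posterior, and use (2) with $P_k=1$. This gives
$$D_1D_2\ge(\eta/e)^{\omega},\qquad \omega=2-\frac{\ln(M_1M_2)}{n\ln2}+\frac{t_1+t_2}{2\ln2}.\tag{8}$$

**Proof of Prop. 4.1.** We may assume that $A$ and $B$ are nonempty. Map them to $\{\pm1\}^n$ by $x\mapsto2x-1$, which keeps the sums distinct. Put
$$\lambda=\frac{\ln2}2,\qquad \Delta=\frac32\ln2-\frac1n\ln(|A||B|).$$

**Step 1: an inequality for every weighting.** Let $q$ give masses $\frac14,\frac12,\frac14$ to $-2,0,2$. For signs $x,y$ we have $-\ln q(x+y)=\frac32\ln2+\lambda xy$. Since the sums are distinct, every distribution $\pi$ on $A\times B$ satisfies
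$$H(\pi)=H(X_1+X_2)\le\sum_iH\big(X_1[i]+X_2[i]\big)\le\frac{3n}2\ln2+\lambda\,\mathbb E_\pi\langle X_1,X_2\rangle.\tag{9}$$

**Step 2: product weightings.** Let $p$ be the law of the sum of two independent signs with means $a$ and $b$. The moment generating function of $q$ is $\cosh^2s\le e^{s^2}$. The variational formula for relative entropy therefore gives
$$D_{\rm KL}(p\|q)\ge\sup_s\big[s(a+b)-s^2\big]=\frac{(a+b)^2}4.$$
Consequently,
$$H(p)=\frac32\ln2+\lambda ab-D_{\rm KL}(p\|q)\le\frac32\ln2-F(a,b),\qquad F(a,b)=\frac{(a+b)^2}4-\lambda ab.\tag{10}$$
We have $F(a,b)\ge0$ and $F(a,b)\ge(1-\lambda)ab$. Also, $\mathbb EF(a+\xi,b)=F(a,b)+\mathbb E\xi^2/4$ whenever $\mathbb E\xi=0$.

Let $m_k=\mathbb EX_k$ under uniform messages. For the uniform weighting, bound the coordinate entropies in (9) by (10). This gives $\sum_iF(m_1[i],m_2[i])\le n\Delta$, and so
$$\langle m_1,m_2\rangle\le\frac{n\Delta}{1-\lambda}.\tag{11}$$
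Next draw $X_k$ from its posterior at $z$, and draw the other codeword independently and uniformly. Apply the same bound, average over $z$, and use (2) and $F\ge0$:
$$\ln(|A||B|)-\frac{nt_k}2\le\frac{3n}2\ln2-\frac{nt_k\sigma_k^2}4.$$
Equivalently,
$$\sigma_k^2\le2+4\Delta/t_k.\tag{12}$$

**Step 3: reweighting.** Take $\pi$ from Lem. 3.4 with $P_1=P_2=1$. Insert (4) and (11) in (9), using
$$\mathbb E_\pi\langle X_1,X_2\rangle=\langle m_1,m_2\rangle+\mathbb E_\pi\langle\bar X_1,\bar X_2\rangle.$$
The result is
$$\lambda\,g\sqrt{t_1t_2}\le\frac{t_1}2+\frac\Delta{1-\lambda}.\tag{13}$$

**Step 4: constants.** Suppose that $\Delta\le1.6\cdot10^{-7}$. Choose
$$t_1=6.4\cdot10^{-7},\qquad t_2=\tfrac18,\qquad \eta=e\cdot2^{-10}.$$
In (8) we have
$$\omega=\frac12+\frac{\Delta+(t_1+t_2)/2}{\ln2}<0.6,$$
so $D_1D_2\ge2^{-6}$. By (12), $\sigma_1^2\le3$ and $\sigma_2^2\le2.00001$. Hence
$$\sigma_1\zeta_2+\sigma_2\zeta_1+\eta\zeta_1\zeta_2\le1.838+1.415+0.003<9/e.$$
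It follows that $g\ge2^{-6}-9\cdot2^{-10}=7/1024$. The left side of (13) is then at least
$$\frac{\ln2}2\cdot\frac7{1024}\cdot\sqrt{8\cdot10^{-8}}>6.6\cdot10^{-7}.$$
The right side is at most $3.2\cdot10^{-7}+1.54\cdot1.6\cdot10^{-7}<5.7\cdot10^{-7}$, a contradiction. Thus $\Delta>1.6\cdot10^{-7}>2\cdot10^{-7}\ln2$. □

## F Proof of Prop. 4.3

**The channel.** By condition 2, $(a_*,b_*)$ is the maximizer of $\mathcal I$. By condition 1, neither input is deterministic there, so the maximizer is interior. Let $Q_*$ be its output law. The function $d(x,y)=D_{\rm KL}(W(\cdot\mid x,y)\|Q_*)$ is finite, and we can expand it as
$$d(x,y)=d_0+d_1(x-a_*)+d_2(y-b_*)+\lambda(x-a_*)(y-b_*).$$
Here $d_0=C_{\rm sum}$. The coefficients $d_1,d_2$ are the partial derivatives of $\mathcal I$ at the maximizer, so they vanish. The mutual information of any joint input law is at most its expectation of $d$. Condition 3 therefore forces $\lambda\ne0$. After exchanging the two input labels of the second sender if necessary, we have $\lambda>0$.

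**The codes.** If the conclusion fails, a diagonal argument gives codes with $n\to\infty$, $\varepsilon_n=\|\mathcal C\|_1\to0$ and $\liminf\frac1n\ln(M_1M_2)\ge C_{\rm sum}$. Once $\varepsilon_n<\frac12$, neither codebook repeats a codeword, so $M_1M_2\le4^n$.

Under every weighting $\pi$ the error is at most $\varepsilon_n$. Fano's inequality and memorylessness give
$$H(\pi)\le\sum_iI_\pi\big(X_1[i],X_2[i];\,\text{output }i\big)+r_n',\qquad r_n'=(1+2n\varepsilon_n)\ln2.\tag{14}$$
Put $n\Delta_n=nC_{\rm sum}-\ln(M_1M_2)+r_n'$. For the uniform weighting, (14) and condition 2 give
$$|\mathbb EX_1-a_*\mathbf 1|^2+|\mathbb EX_2-b_*\mathbf 1|^2\le n\Delta_n/c.\tag{15}$$
In particular $\Delta_n\ge0$, and hence $\Delta_n\to0$.

Now draw $X_k$ from its posterior, and draw the other codeword independently and uniformly. Averaging (14), and using (2) and condition 2, gives $c\,t_k\sigma_k^2\le\Delta_n+t_k/2$. So for each fixed $t_k$ we have $\sigma_k\le c^{-1/2}$ for all large $n$.

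**Reweighting.** By condition 1, there are $t_0\in(0,1]$ and $\omega_0<1$ such that the exponent in (8) is at most $\omega_0$ whenever $t_1,t_2\le t_0$ and $n$ is large. Choose $\eta\in(0,1]$ with
$$g_0:=(\eta/e)^{\omega_0}-\eta\big(2\sqrt{2/c}+2\big)>0.$$
Fix $t_2=t_0$ and $t_1\le t_0$. Since $\zeta_k\le\sqrt2$, we have $g\ge g_0$ for all large $n$.

Apply (14) to the weighting of Lem. 3.4, and bound each mutual information by the expectation of $d$. The marginals are uniform, so (15) controls the product of the means. We obtain
$$\lambda g_0\sqrt{t_1t_0}\le\frac{t_1}2+\Big(1+\frac\lambda c\Big)\Delta_n.$$
Letting $n\to\infty$ gives $\lambda g_0\sqrt{t_1t_0}\le t_1/2$ for every $t_1\in(0,t_0]$, which is false for small $t_1$. □
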